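# Lévy flights in the flat directions of homogenized stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy tails of stochastic gradient descent (SGD) have been modelled in two competing ways: by equations with α-stable noise, and by homogenized SGD, a Brownian diffusion that leads to t-distributions. We show that the first model is a scaling limit of the second. If the Hessian has a few sharp directions and the others are flat, the flat coordinates converge to a Lévy-driven process whose stability index is the tail-index of the sharp coordinates, capped at 2. With many flat directions, their contribution to the loss solves a Volterra equation driven by a stable subordinator. We also prove convergence of stationary distributions, in which t-distributed and stable components coexist, and show that the Lévy model underestimates the rate of escape over a level by a factor of exactly two. Finally, we obtain the stable limit for SGD itself on Gaussian data.

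## 1 Introduction

There is wide agreement that SGD can produce heavy-tailed parameters, but not on how to model them. Şimşekli et al. (2019, 2020) argue for stochastic differential equations (SDEs) with heavy-tailed jumps. For least squares this leads to the α-stable Ornstein–Uhlenbeck (OU) process, which Raj et al. (2023) use as a proxy for SGD. Jiao and Keller-Ressel (2024) dispute the need for jumps. They compare homogenized SGD (hSGD), the Brownian diffusion of Paquette et al. (2022) and Mori et al. (2022), with Pearson diffusions and bound its tail-index. In their experiments, t-distributions fit the iterates much better than stable laws.

These experiments examine the projection on the leading singular vector, for data whose leading singular value dominates all others. We ask what hSGD does in the remaining, flat directions. All coordinates share one noise amplitude, determined by the current loss. A short excursion of a sharp coordinate therefore gives the flat coordinates a large kick, from which they recover slowly. We show that these kicks become the jumps of a Lévy process. The main difficulty is that the flat coordinates in turn raise the loss and so affect later excursions.

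### 1.1 Our contribution

Let $\eta$ be the tail-index that the sharp coordinates would have on their own.

- We identify the limit of the flat coordinates for every $\eta>0$ and an arbitrary sharp spectrum (Theorem 3.1). For $1<\eta<2$ and a fixed number of flat directions, it is the stable OU process. With a growing number, a stochastic Volterra equation appears.
- For $\eta>1$, the stationary law converges to the product of a stable law and the stationary law of the sharp coordinates (Theorem 3.5). The latter is a t-distribution if the sharp eigenvalues are equal. Thus the two proposed distributions describe different directions of the same model.
- For $1<\eta<2$, hSGD crosses a level at twice the rate of its Lévy limit (Theorem 3.6).
- The stable OU limit also holds for one-pass SGD with Gaussian features and Gaussian label noise (Theorem 4.2).

## 2 Background

### 2.1 Homogenized stochastic gradient descent

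Let $L(x)=\frac12|Ax-b|^2$, where $A\in\mathbb R^{n\times d}$ has full column rank and $b$ lies outside its column space. We use no regularization. For learning rate $\gamma$ and batch size $B$, hSGD is
$$dX_t=-\frac{\gamma}{n}\nabla L(X_t)\,dt+\gamma\sqrt{\frac{2}{n^2B}L(X_t)A^\top A}\;dW_t .$$
Let $x^*$ be the minimizer, and let $\lambda_i$ and $q_i$ be the singular values and right singular vectors of $A$. Put
$$h_i=\frac{\lambda_i^2}{n},\qquad g=\frac{\gamma}{2B},\qquad Z^i_t=\frac{\lambda_i\langle q_i,X_{t/\gamma}-x^*\rangle}{\sqrt{2L(x^*)}} .$$
Then $L(X_{t/\gamma})=L(x^*)(1+|Z_t|^2)$ and, with new Brownian motions,
$$dZ^i_t=-h_iZ^i_t\,dt+h_i\sqrt{2g(1+|Z_t|^2)}\,dW^i_t. \tag{1}$$

### 2.2 Sharp and flat directions

We fix $g$ and $k$ *sharp* eigenvalues $h_1\ge\dots\ge h_k>0$, and set $H=\mathrm{diag}(h_1,\dots,h_k)$. The other $m=d-k$ eigenvalues are *flat*: $h_{k+i}=\varepsilon\kappa_i$, where $(\kappa_i)$ is a fixed sequence in $(0,1]$ and $\varepsilon\to0$. The number $m$ may depend on $\varepsilon$. We write $K=\mathrm{diag}(\kappa_1,\dots,\kappa_m)$.

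The sharp coordinates see the flat ones only through the *noise floor* $\beta=1+\sum_{i>k}(Z^i)^2$. With the floor frozen, their generator is
$$\mathcal L_\beta f=-\langle Hx,\nabla f\rangle+g(\beta+|x|^2)Df,\qquad D=\sum_{i\le k}h_i^2\partial_i^2 .$$
Let $\mathbf W$ be a $k\times k$ matrix of independent Brownian motions, and let
$$d\Phi_t=-H\Phi_t\,dt+\sqrt{2g}\,H\,d\mathbf W_t\,\Phi_t,\qquad \Phi_0=I .$$
Then $\Phi_tx$ has generator $\mathcal L_0$. We assume that the sharp coordinates are stable on their own.

**Assumption 2.1.** $\lim_{t\to\infty}t^{-1}\mathbb E\log\|\Phi_t\|<0$.

The following consequence of Kesten's theorem is proved in Supplement A.1.

**Lemma 2.2.** *The generator $\mathcal L_1$ has a unique stationary law $\pi$, which is a mixture of centered Gaussians. There is $\eta>0$ such that*
$$\lim_{r\to\infty}r^\eta\,\pi\{u:\langle x,u\rangle>r\}\in(0,\infty)\qquad\text{for all }x\ne0. \tag{2}$$
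*Moreover, $\mathbb E\|\Phi_t\|^p$ decays exponentially for $0<p<\eta$ and grows exponentially for $p>\eta$.*

By scaling, the stationary law $\pi_\beta$ of $\mathcal L_\beta$ is the image of $\pi$ under $x\mapsto\sqrt\beta x$.

To locate $\eta$, take $f(x)=|H^{-1/2}x|^p$ and $r=|x|^2/|H^{-1/2}x|^2\in[h_k,h_1]$. Then
$$\mathcal L_0f=pr\,\big[g(\operatorname{tr}H+(p-2)r)-1\big]f .$$
Hence $\eta<2$ exactly when $\gamma>2B/\operatorname{tr}H$. Also, Assumption 2.1 holds with $1<\eta<2$ whenever $\operatorname{tr}H-h_k<2B/\gamma<\operatorname{tr}H$.

If $H=hI_k$, solving the stationary Fokker–Planck equation gives the scaled t-distribution
$$\pi(dx)\propto(1+|x|^2)^{-(\eta+k)/2}dx,\qquad \eta=2-k+\frac{2B}{\gamma h}. \tag{3}$$
For $k=1$, this $\eta$ is the upper bound $\eta^*$ of Jiao and Keller-Ressel (2024).

### 2.3 Stable processes

Set $\alpha=\min(\eta,2)$. We denote by $(S,Y)$ the Lévy process in $[0,\infty)\times\mathbb R^l$ with
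$$\mathbb E\,e^{-\theta S_t+i\langle\xi,Y_t\rangle}=e^{-t(\theta+|\xi|^2)^{\alpha/2}} .$$
Thus $S$ is an $\alpha/2$-stable subordinator, and $Y$ is an independent Brownian motion evaluated at $2S$. The process $Y$ is isotropic $\alpha$-stable. If $\alpha=2$, then $S_t=t$.

### 2.4 Rescaling

Let $\omega_0(\sigma)=\sigma^\alpha$ if $\eta\neq2$, and $\omega_0(\sigma)=\sigma^2\log(e+1/\sigma)$ if $\eta=2$. Define
$$\psi(x)=\int e^{i\langle H^{-1}x,u\rangle}\pi(du),\qquad J=\lim_{\sigma\to0}\frac{g\sigma^2}{\omega_0(\sigma)}\int(1+|x|^2)\psi(\sigma x)\,\pi(dx),$$
and put $\omega=J\omega_0$. Supplement A.2 shows that $J$ exists in $(0,\infty)$. It equals $g/(1-g\operatorname{tr}H)$ if $\eta>2$. If $\eta<2$ and $H=hI_k$, then
$$J=g(2h)^{2-\eta}\,\frac{\Gamma(1-\eta/2)\,\Gamma((\eta+k)/2)}{\Gamma(\eta/2)^2\,\Gamma(k/2)}. \tag{4}$$

We choose $N\to\infty$ and $s\to0$ with $N\omega(s)=1$, and set $\rho=\varepsilon/s$.

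- If $\eta>1$, take $N=1/\varepsilon$. Then $\rho\to0$. For $\eta\neq2$ we have $\rho=J^{1/\alpha}\varepsilon^{1-1/\alpha}$.
- If $\eta\le1$, take $s=\varepsilon$. Then $\rho=1$ and $N=\varepsilon^{-\eta}/J$.

Write $Z_{Nt}=(U_t,\rho V_t)\in\mathbb R^k\times\mathbb R^m$, so that $\beta_t=1+\rho^2|V_t|^2$. Equation (1) becomes
$$dU_t=-NHU_t\,dt+\sqrt{2gN(\beta_t+|U_t|^2)}\,H\,dW_t, \tag{5}$$
$$dV_t=-N\varepsilon KV_t\,dt+K\,dM_t,\qquad dM_t=s\sqrt{2gN(\beta_t+|U_t|^2)}\,dW'_t, \tag{6}$$
with $W,W'$ independent. Each $M^i$ has quadratic variation $2\Lambda$, where
$$\Lambda_t=gNs^2\int_0^t(\beta_u+|U_u|^2)\,du \tag{7}$$
is the rescaled cumulative loss.

We suppress the dependence on $\varepsilon$ and mark limits with a hat. Constants $c,C>0$ do not depend on $\varepsilon$, which is always small enough that $s\le1$.

## 3 Theoretical results

### 3.1 Convergence to a Lévy-driven equation

**Theorem 3.1.** *Fix $l\le\liminf m$. Suppose that $U_0$ is tight and that $(V^i_0)_{i\le l}$ converges in law to $\hat V_0$. In each case below, $(\beta,\Lambda,(M^i,V^i)_{i\le l})$ converges in finite-dimensional distributions to $(\hat\beta,\hat\Lambda,\hat M,\hat V)$. Here*
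$$d\hat\Lambda_t=\hat\beta_{t-}\,dS_t,\qquad d\hat M_t=\hat\beta_{t-}^{1/2}\,dY_t,$$
*and $(S,Y)$ is independent of $\hat V_0$.*

*(a) Let $\eta>1$ and $\beta_0\to1$ in probability. Suppose that $2\rho^2\sum_{i\le m}\kappa_i^2\delta_{\kappa_i}$ converges weakly to a finite measure $\mu$ on $[0,1]$, and put $\mathcal K(t)=\int e^{-2\kappa t}\mu(d\kappa)$. Then*
$$\hat\beta_t=1+\int_0^t\mathcal K(t-u)\hat\beta_{u-}\,dS_u,\qquad d\hat V^i_t=-\kappa_i\hat V^i_t\,dt+\kappa_i\hat\beta_{t-}^{1/2}\,dY^i_t. \tag{8}$$

*(b) Let $\eta\le1$ and $m=l$. Then $\hat\beta=1+|\hat V|^2$ and*
$$d\hat V_t=-\mathbf 1_{\{\eta=1\}}J^{-1}K\hat V_t\,dt+\sqrt{1+|\hat V_{t-}|^2}\,K\,dY_t .$$

If $m$ is fixed in (a), then $\mu=0$ and $\hat\beta=1$. The limit is the $\alpha$-stable OU process
$$d\hat V_t=-K\hat V_t\,dt+K\,dY_t. \tag{9}$$

For $\eta\le2$, ordinary averaging fails because the loss has infinite mean under $\pi$. We use a perturbed test function in the sense of Papanicolaou et al. (1977). It rests on the identity
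$$\mathcal L_0\psi=g|x|^2\psi\qquad\text{on }\mathbb R^k\setminus\{0\}. \tag{10}$$
Multiplying a test function by a dilation of $\psi$ therefore cancels the non-integrable term $|U|^2$ exactly.

Fix a smooth, radially nondecreasing function $\zeta$ that vanishes near $0$ and equals $1$ for $|x|\ge1$. Set $w=1-\psi$ and
$$F_\sigma(x)=1-\zeta(x)w(\sigma x),\qquad G_\sigma(x,\beta)=g\sigma^2(\beta+|x|^2)F_\sigma(x)-\mathcal L_\beta F_\sigma(x).$$
The next three lemmas are proved in Supplement A.2.

**Lemma 3.2.** *Identity (10) holds, and $|G_\sigma(x,\beta)|\le C(1+\beta)\omega(\sigma)$ for $\sigma\le1$. As $\sigma\to0$, $G_\sigma/\omega(\sigma)$ converges locally uniformly to a function $G$ with*
$$\int G(x,\beta)\,\pi_\beta(dx)=\beta^{\alpha/2}\qquad(\beta>0).$$

**Lemma 3.3.** *Let $U,\Lambda$ satisfy (5) and (7) for an arbitrary continuous adapted floor $\beta\ge0$. Let $R_t\ge\beta_t$ be positive, continuous, adapted and nondecreasing. For $0<p<\alpha$ and $T>0$ there are $c,C$ such that, for all $\theta>0$ and $t\ge0$,*
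$$\mathbb E\big[1-e^{-\theta\Lambda_T}\big]\le C\,\mathbb E\Big[\big(1\wedge\theta(R_T+s^2|U_0|^2)\big)^{p/2}\Big], \tag{11}$$
$$\mathbb E|U_t|^p\le Ce^{-cNt}\,\mathbb E|U_0|^p+C\,\mathbb ER_t^{p/2}. \tag{12}$$
*Both bounds also hold conditionally on the initial state.*

**Lemma 3.4.** *In Lemma 3.3, let $U_0$ be tight and let $\beta$ take values in a fixed interval $[1,R]$. Then the random measures $\Pi=dt\,\delta_{U_t}(dx)$ on $[0,T]\times\mathbb R^k$ are tight. If $(\beta,\Pi)$ converges in law to $(\hat\beta,\hat\Pi)$, with the first component in $L^1[0,T]$, then $\hat\Pi=dt\,\pi_{\hat\beta_t}(dx)$.*

*Proof of Theorem 3.1.* Fix $R>1$. In Steps 1–3 we replace $\beta$ by $\beta\wedge R$ in (5)–(7), keeping the definition $\beta=1+\rho^2|V|^2$.

*Step 1: compactness.* By (11), $\Lambda_T$ is tight for each $T$. Put $\mathcal K_\varepsilon(t)=2\rho^2\sum_{i\le m}\kappa_i^2e^{-2\kappa_it}$. In both cases $\mathcal K_\varepsilon(0)$ is bounded, and $\beta-\mathcal K_\varepsilon(0)\Lambda$ is a local supermartingale. Lenglart's inequality gives
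$$\mathbb P\Big(\sup_{t\le T}\beta_t\ge r\Big)\le\frac ar+\mathbb P(\beta_0+C\Lambda_T\ge a)\qquad(a,r>0). \tag{13}$$
In particular, $\sup_{t\le T}\beta_t$ is tight.

By the Dambis–Dubins–Schwarz theorem, $(M^i_t)_{i\le l}=\tilde W(2\Lambda_t)$ for a Brownian motion $\tilde W$. Solving (6) gives
$$V_t=e^{-N\varepsilon Kt}V_0+KM_t-N\varepsilon K^2\int_0^te^{-N\varepsilon K(t-u)}M_u\,du. \tag{14}$$
In case (a), Itô's formula also gives
$$\beta_t=1+\int_0^t\mathcal K_\varepsilon(t-u)\,d\Lambda_u+\rho^2|e^{-Kt}V_0|^2+2\rho^2\sum_{i\le m}\kappa_i\int_0^te^{-2\kappa_i(t-u)}V^i_u\,dM^i_u. \tag{15}$$
The third term is at most $\beta_0-1$. For fixed $t$, the last term is the terminal value of a local martingale with quadratic variation at most $8\rho^2\Lambda_t\sup_{u\le t}\beta_u$. Both terms therefore tend to zero in probability. Moreover, $\mathcal K_\varepsilon\to\mathcal K$ locally uniformly.

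Pass to a subsequence along which $((V^i_0)_{i\le l},d\Lambda,\tilde W,\Pi)$ converges in law, with the vague topology on $[0,\infty)$ for $d\Lambda$. In a Skorokhod representation, $\Lambda_t\to\hat\Lambda_t$ at every continuity point $t>0$ of the right-continuous limit $\hat\Lambda$. At these points $M^i_t$ converges for $i\le l$, and so does $V^i_t$ by (14). The paths are bounded on compact intervals, so they also converge in $L^1_{\rm loc}$.

Likewise, $\beta\wedge R\to\hat\beta\wedge R$ in $L^1_{\rm loc}$, in probability. Here $\hat\beta=1+|\hat V|^2$ in case (b). In case (a), (15) gives
$$\hat\beta_t=1+\int_{[0,t]}\mathcal K(t-u)\,d\hat\Lambda_u=1+\mathcal K(0)\hat\Lambda_t+\int_0^t\mathcal K'(t-u)\hat\Lambda_u\,du. \tag{16}$$

*Step 2: the martingale problem.* Fix $\theta>0$ and $\xi\in\mathbb R^l$. Put
$$z=\theta+|\xi|^2,\qquad\sigma=s\sqrt z,\qquad \mathcal E_t=e^{-\theta\Lambda_t+i\langle\xi,M_t\rangle},$$
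where the scalar product uses the first $l$ coordinates. The drift of $\mathcal E$ is $-z\mathcal E\,d\Lambda$, and $U$ and $M$ have zero covariation. Hence
$$\mathcal E_tF_\sigma(U_t)+N\int_0^t\mathcal E_u\,G_\sigma(U_u,\beta_u\wedge R)\,du$$
is a local martingale. Since $N\omega(\sigma)\to z^{\alpha/2}$, Lemma 3.2 shows that it is bounded on compact time intervals, uniformly in $\varepsilon$.

By (12), $U_t$ is tight, so $F_\sigma(U_t)\to1$ in probability. Lemmas 3.2 and 3.4 identify the limit of the integral. We pass to the limit in the martingale identity at times that are almost surely continuity points of $\hat\Lambda$, and extend by right-continuity. It follows that
$$\hat{\mathcal E}_t+(\theta+|\xi|^2)^{\alpha/2}\int_0^t\hat{\mathcal E}_u(\hat\beta_u\wedge R)^{\alpha/2}\,du \tag{17}$$
is a martingale of mean one in the right-continuous filtration generated by $(\hat V_0,\hat\Lambda,\hat M)$. Taking $t=0$ and $\xi=0$ shows that $\hat\Lambda_0=0$.

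*Step 3: identification.* By analytic continuation, (17) is a martingale whenever $\operatorname{Re}\theta\ge0$. Thus $(\hat\Lambda,\hat M)$ is a semimartingale whose differential characteristics are $(\hat\beta_-\wedge R)^{\alpha/2}$ times the Lévy triplet of $(S,Y)$ (Jacod and Shiryaev, 2003, Theorem II.2.42). Define
$$S=\int(\hat\beta_-\wedge R)^{-1}d\hat\Lambda,\qquad Y=\int(\hat\beta_-\wedge R)^{-1/2}d\hat M .$$
For every $v>0$ we have $v^{\alpha/2}(\theta/v+|\xi|^2/v)^{\alpha/2}=z^{\alpha/2}$. So this pair has constant characteristics. It is the Lévy process of Section 2.3, and it is independent of $\hat V_0$.

The limit therefore solves the stated equations, with $\hat\beta_-\wedge R$ in the stochastic integrals. With or without truncation, their coefficients are Lipschitz in the supremum norm of the past; in case (a) this follows from (16). Such equations have unique global strong solutions (Protter, 2005, Chapter V, Theorem 7). The limit is thus unique in law and has no fixed jump times. This gives convergence of finite-dimensional distributions for the truncated system.

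*Step 4: removing the truncation.* Truncated and original systems agree until the floor reaches $R$, both before and after the limit. Apply (13) to the truncated system with $r=R$. Letting $\varepsilon\to0$ and then $R\to\infty$ bounds the probability of disagreement on $[0,T]$ by $\mathbb P(\hat\beta_0+C\hat\Lambda_T\ge a)$, evaluated for the untruncated limit. This tends to zero as $a\to\infty$. ∎

### 3.2 The stationary distribution

Let $\eta>1$ and let $m$ be fixed. To exchange the limits $t\to\infty$ and $\varepsilon\to0$, we need a moment bound that is uniform in both.

Take an integrable initial state and $R_t=\sup_{u\le t}\beta_u$. Choose $p\in(1,\alpha)$ and integrate (11) against $\theta^{-3/2}d\theta$. This gives
$$\mathbb E\Lambda_1^{1/2}\le C\big(\mathbb ER_1^{1/2}+s\,\mathbb E|U_0|\big).$$
By (14) and the Burkholder–Davis–Gundy inequality,
$$\mathbb E\sup_{t\le1}|V_t-e^{-Kt}V_0|\le C\,\mathbb E\Lambda_1^{1/2},\qquad \mathbb ER_1^{1/2}\le1+\rho\,\mathbb E|V_0|+C\rho\,\mathbb E\Lambda_1^{1/2}.$$
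These expectations are finite because (1) has coefficients of linear growth. Since $\rho\to0$, we can absorb the last term and obtain
$$\mathbb E\Lambda_1^{1/2}+\mathbb ER_1^{1/2}\le C\big(1+\rho\,\mathbb E|V_0|+s\,\mathbb E|U_0|\big).$$
Now use (12) with $p=1$, together with $\|e^{-K}\|<1$. There is $q<1$ such that, for all small $\varepsilon$,
$$\mathbb E\big[|U_1|+|V_1|\big]\le q\,\mathbb E\big[|U_0|+|V_0|\big]+C. \tag{18}$$
This leads to the following result.

**Theorem 3.5.** *Let $\eta>1$ and let $m$ be fixed. For small $\varepsilon$, hSGD has a unique stationary law. Under it, $(U,V)$ converges in law to an independent pair $(\hat U,\hat V)$ with $\hat U\sim\pi$ and*
$$\mathbb E\,e^{i\langle\xi,\hat V\rangle}=\exp\Big(-\int_0^\infty|Ke^{-Kt}\xi|^\alpha\,dt\Big).$$
*In particular, $\hat V^i$ has characteristic function $\exp(-\kappa_i^{\alpha-1}|\xi|^\alpha/\alpha)$.*

*Proof.* By (18) and the Krylov–Bogoliubov argument, the chain $(U_j,V_j)_{j\in\mathbb N}$ has a stationary law with $\mathbb E[|U|+|V|]\le C/(1-q)$. Ellipticity makes this law unique, so it is also the unique stationary law of the diffusion.

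Start from this law, and pass to a subsequence along which it converges. By Theorem 3.1, the limit of $V$ solves (9) and has constant marginals. Its marginal is therefore the law of $\int_0^\infty Ke^{-Kt}dY_t$, which has the stated characteristic function.

For bounded continuous $f$ and $\varphi$, stationarity gives
$$\mathbb E[f(U_0)\varphi(V_0)]=\mathbb E\int_0^1f(U_t)\varphi(V_t)\,dt .$$
By Lemma 3.4 with $\hat\beta=1$, and Steps 1 and 4 above, the right side tends to $\pi(f)\,\mathbb E\varphi(\hat V)$. ∎

### 3.3 Escape rates

During what becomes a single jump, hSGD can cross a level and come back. The limit does not record such crossings.

**Theorem 3.6.** *Let $1<\eta<2$, let $m$ be fixed, and let $Z_0=0$. For $x>0$, let $\nu(x)$ be the mass that the Lévy measure of $\kappa_1Y^1$ gives to $(x,\infty)$. Then*
$$\lim_{T\to0}\frac1T\,\mathbb P\Big(\sup_{t\le T}\hat V^1_t>x\Big)=\nu(x),$$
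*whereas*
$$\lim_{T\to0}\limsup_{\varepsilon\to0}\Big|\frac1T\,\mathbb P\Big(\sup_{t\le T}V^1_t>x\Big)-2\nu(x)\Big|=0 .$$

*Proof.* Without changing the law of $(U,V)$, we may replace (5) by
$$dU=-NHU\,dt+\sqrt{2gN}\,H\big(d\mathbf W\,U+dW+\rho|V|\,dW''\big),$$
with all Brownian motions independent. Let $\bar U$ solve this equation without the last term, with $\bar U_0=0$. Put
$$\bar M=s\int\sqrt{2gN(1+|\bar U|^2)}\,dW' .$$

The difference $U-\bar U$ solves (5) with floor $\beta-1=\rho^2|V|^2$. This floor tends to zero in probability, uniformly on $[0,T]$. Apply (11) with $R_t=\varepsilon+\sup_{u\le t}(\beta_u-1)$ to obtain
$$gNs^2\int_0^T\big(\beta_t-1+|U_t-\bar U_t|^2\big)\,dt\to0\quad\text{in probability}.$$
By the triangle inequality, the integrand dominates $\big(\sqrt{\beta+|U|^2}-\sqrt{1+|\bar U|^2}\big)^2$. Hence $\sup_{t\le T}|M_t-\bar M_t|\to0$ in probability.

The process $\bar M^1$ is a Brownian motion run on an independent continuous clock, so the reflection principle applies to it. With Theorem 3.1 and the continuity of the law of $Y^1_T$, we get
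$$\lim_{\varepsilon\to0}\mathbb P\Big(\sup_{t\le T}\kappa_1M^1_t>y\Big)=2\,\mathbb P(\kappa_1Y^1_T>y)\qquad(y>0).$$
As $T\to0$, both $\mathbb P(\kappa_1Y^1_T>y)$ and $\mathbb P(\sup_{t\le T}\kappa_1Y^1_t>y)$ are asymptotic to $T\nu(y)$. This follows from scaling and the tail equivalence of $Y^1_1$ and $\sup_{t\le1}Y^1_t$ (Willekens, 1987).

Finally, (14) gives $|V^1_t-\kappa_1M^1_t|\le T\sup_{u\le T}|M^1_u|$ for $t\le T$. For fixed $\delta>0$, the limiting probability that this bound exceeds $\delta$ is $O(T^{1+\alpha})$. The same estimate holds for $\hat V^1-\kappa_1Y^1$. Take $y=x\pm\delta$ and let $\delta\to0$. ∎

In particular, Theorem 3.1 cannot be strengthened to convergence in Skorokhod's $J_1$ or $M_1$ topology, since the supremum is continuous in both.

### 3.4 Discussion of theoretical results

*Student or stable.* In the original parameters, the $i$-th principal component is proportional to $Z^i/\sqrt{h_i}$. Let $1<\eta<2$ in Theorem 3.5. The flat components are then larger than the sharp ones by a factor of order $\varepsilon^{1/2-1/\eta}\to\infty$. Every fixed linear combination that involves a flat component is therefore asymptotically stable. For $k=1$, the projection on $q_1$ is asymptotically t-distributed, with the same index $\eta^*$. This is consistent with the experiments of Jiao and Keller-Ressel (2024), which project on $q_1$ and have tail-index above 2.

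*Many flat directions.* For $\eta\ge2$ we have $S_t=t$. The first equation in (8) is then a deterministic Volterra equation, of the type that Paquette et al. (2022) obtain for the loss. For $1<\eta<2$ and $\mu\ne0$, the loss in the flat directions stays random although $m\to\infty$. If all $\kappa_i=1$, this happens at $m\asymp\varepsilon^{2/\eta-2}$, when the total flat curvature $m\varepsilon$ still tends to zero. In that case $\hat\beta$ is a continuous-time GARCH variance process (Klüppelberg et al., 2004), and its long-run behavior is explicit.

**Corollary 3.7.** *In Theorem 3.1(a), let $1<\eta<2$, $\kappa_i\equiv1$ and $2\rho^2m\to\chi>0$. If $\chi^{\eta/2}\Gamma(\eta/2)\ge2$, then $\hat\beta_t\to\infty$ in probability as $t\to\infty$. Otherwise $\hat\beta_t^{1/2}$ converges in law, and the tail-index of its limit is the unique root $\eta'\in(0,\eta)$ of*
$$\chi^{\eta/2}\,\Gamma\Big(\frac{\eta-\eta'}2\Big)=2\,\Gamma\Big(1-\frac{\eta'}2\Big).$$

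*Proof.* Here $d\hat\beta=2(1-\hat\beta)dt+\chi\hat\beta_-dS$. Let $P_t=e^{-2t}\prod_{u\le t}(1+\chi\Delta S_u)$. Variation of constants and time reversal show that $\hat\beta_t$ has the law of $P_t+2\int_0^tP_u\,du$. For $0<q<a:=\eta/2$,
$$\log\mathbb EP_1^q=-2q+\int_0^\infty\big((1+\chi y)^q-1\big)\frac{a\,y^{-1-a}}{\Gamma(1-a)}\,dy=q\Big(\chi^a\frac{\Gamma(a-q)}{\Gamma(1-q)}-2\Big).$$
The ratio of Gamma functions increases from $\Gamma(a)$ to $\infty$ on $(0,a)$. In particular, $\mathbb E\log P_1=\chi^a\Gamma(a)-2$. The integral $I=\int_0^\infty P_u\,du$ is finite almost surely if this mean is negative, and infinite almost surely otherwise (Bertoin and Yor, 2005, Theorem 1).

In the first case $P_t\to0$, and $I=\int_0^1P_u\,du+P_1I'$, where $I'$ is a copy of $I$ independent of $(P_u)_{u\le1}$. Since $0<\int_0^1P_u\,du\le e^2P_1$, we have $\mathbb EI^q<\infty$ exactly when $\mathbb EP_1^q<1$. ∎

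Thus feedback makes the tails of the limit heavier, while its driving noise keeps the index $\eta$.

*Earlier work.* Stable limits are known for partial sums of affine recursions (Gao et al., 2015), and Gürbüzbalaban et al. (2021, Corollary 11) state one for averaged SGD iterates. They are also known for sums of squares (Davis and Mikosch, 1998) and for additive functionals of one-dimensional diffusions (Béthencourt, 2023). The characteristic function of a dual stationary law already appears in the spectral method of Gao et al. Our use of (10) is an analogue for the quadratic functional (7).

Closest to our mechanism, Thompson et al. (2017) derive stable approximations for a slow variable forced by a fast Pearson-type diffusion. Rigorous Lévy limits for deterministic fast–slow systems are given by Gottwald and Melbourne (2013) and Chevyrev et al. (2024). For SGD, Blanchet et al. (2026) work with stable limits that come from gradient noise assumed to have infinite variance.

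In the fast–slow works above, the fast process is autonomous, and state-dependent jumps follow Marcus's rule or a generalization of it. Here the coupling runs both ways, and the slow dimension may diverge. The resulting equations are of Itô type: a jump multiplies $\hat\beta$ in (8) by $1+\mathcal K(0)\Delta S$, where Marcus's rule would give $e^{\mathcal K(0)\Delta S}$. Informally, the size of an excursion is set by the floor at its onset.

## 4 Validation for SGD

We now show that (9) does not depend on the diffusion approximation. Consider one-pass least-squares SGD with features $(a,(\varepsilon K)^{1/2}\mathsf g)$ and label noise $e$. Here $a\sim\mathcal N(0,H)$, $\mathsf g\sim\mathcal N(0,I_m)$ and $e\sim\mathcal N(0,1)$ are independent, and $m$ is fixed. Let $(u_j,v_j)$ be the sharp and flat parts of $x_j-x^*$. For one batch, put
$$\mathsf M=I-\frac\gamma B\sum_{i\le B}a_ia_i^\top,\qquad \mathsf Q=\frac\gamma B\sum_{i\le B}a_ie_i,\qquad \Sigma=\frac{\gamma^2}{2B^2}\sum_{i\le B}a_ia_i^\top .$$
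Without flat features, SGD is the recursion $\bar u_{j+1}=\mathsf M_j\bar u_j+\mathsf Q_j$.

**Assumption 4.1.** This recursion has a negative top Lyapunov exponent, and its stationary law $\bar\pi$ satisfies (2) with an index $\alpha\in(1,2)$.

For $H=hI_k$ and $B>k+1$, this holds on a nonempty interval of learning rates with left endpoint $2B/(h(k+B+1))$. See Gürbüzbalaban et al. (2021, Proposition 5) and Damek and Mentemeier (2024, Section 3).

**Theorem 4.2.** *Under Assumption 4.1 there is $\bar J>0$ with the following property. Set*
$$\rho=\bar J^{1/\alpha}\varepsilon^{1-1/\alpha},\qquad V_j=\rho^{-1}(\varepsilon K)^{1/2}v_j,$$
*and fix $u_0$ and $V_0$. Then $V_{\lfloor t/(\gamma\varepsilon)\rfloor}$ converges in finite-dimensional distributions to the $\alpha$-stable OU process (9).*

The proof is in Supplement A.3. The index is now that of the discrete recursion, which in general differs from the index of hSGD.

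## 5 Conclusion

The Brownian and Lévy-driven models of heavy-tailed SGD describe different time scales of one system. Sharp directions generate the heavy tails, and flat directions turn them into stable jumps. The Lévy model has to be corrected when there are many flat directions, or when first passage is of interest.

Our results concern unregularized quadratic losses with two scales of curvature. We have proved convergence of stationary laws, and the result for discrete SGD, only for a fixed number of flat directions. Extending these two results to the regime $\mu\ne0$ remains open.

## References

- Alsmeyer, G. and Mentemeier, S. (2012). Tail behavior of stationary solutions of random difference equations: the case of regular matrices. arXiv:1009.1728.
- Bertoin, J. and Yor, M. (2005). Exponential functionals of Lévy processes. *Probab. Surveys* 2.
- Béthencourt, L. (2023). Stable limit theorems for additive functionals of one-dimensional diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* 59.
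- Blanchet, J., Glynn, P. and Yang, W. (2026). Statistical inference for stochastic gradient descent: beyond finite variance. arXiv:2605.26000.
- Chevyrev, I., Korepanov, A. and Melbourne, I. (2024). Superdiffusive limits beyond the Marcus regime for deterministic fast-slow systems. arXiv:2312.15734.
- Damek, E. and Mentemeier, S. (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
- Davis, R. and Mikosch, T. (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. *Ann. Statist.* 26.
- Ethier, S. and Kurtz, T. (1986). *Markov Processes*. Wiley.
- Gao, Z., Guivarc'h, Y. and Le Page, É. (2015). Stable laws and spectral gap properties for affine random walks. *Ann. Inst. H. Poincaré Probab. Statist.* 51.
- Gottwald, G. and Melbourne, I. (2013). Homogenization for deterministic maps and multiplicative noise. arXiv:1304.6222.
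- Gürbüzbalaban, M., Şimşekli, U. and Zhu, L. (2021). The heavy-tail phenomenon in SGD. *ICML*.
- Jacod, J. and Shiryaev, A. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
- Jiao, Z. and Keller-Ressel, M. (2024). Emergence of heavy tails in homogenized stochastic gradient descent. arXiv:2402.01382.
- Klüppelberg, C., Lindner, A. and Maller, R. (2004). A continuous-time GARCH process driven by a Lévy process: stationarity and second-order behaviour. *J. Appl. Probab.* 41.
- Kurtz, T. (1992). Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*. Springer.
- Mori, T., Ziyin, L., Liu, K. and Ueda, M. (2022). Power-law escape rate of SGD. *ICML*.
- Papanicolaou, G., Stroock, D. and Varadhan, S. R. S. (1977). Martingale approach to some limit theorems. *Duke Turbulence Conference*.
- Paquette, C., Paquette, E., Adlam, B. and Pennington, J. (2022). Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069.
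- Pitman, E. J. G. (1968). On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. *J. Austral. Math. Soc.* 8.
- Protter, P. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.
- Raj, A., Barsbey, M., Gürbüzbalaban, M., Zhu, L. and Şimşekli, U. (2023). Algorithmic stability of heavy-tailed stochastic gradient descent on least squares. arXiv:2206.01274.
- Şimşekli, U., Sagun, L. and Gürbüzbalaban, M. (2019). A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*.
- Şimşekli, U., Sener, O., Deligiannidis, G. and Erdogdu, M. (2020). Hausdorff dimension, heavy tails, and generalization in neural networks. *NeurIPS*.
- Thompson, W., Kuske, R. and Monahan, A. (2017). Reduced α-stable dynamics for multiple time scale systems forced with correlated additive and multiplicative Gaussian white noise. arXiv:1705.08233.
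- Willekens, E. (1987). On the supremum of an infinitely divisible process. *Stochastic Process. Appl.* 26.

## A Supplementary material

### A.1 Tails of the sharp coordinates

*Proof of Lemma 2.2.* For $k=1$, $\Phi$ is a geometric Brownian motion and $\pi$ is given by (3), so all claims are explicit.

For $k\ge2$ we use the following case of Alsmeyer and Mentemeier (2012, Theorem 1.1). Consider i.i.d. affine maps $x\mapsto\mathsf Mx+\mathsf Q$ with all moments finite, $\mathsf M$ invertible, and negative top Lyapunov exponent. Suppose that:

- the law of $\mathsf M$ dominates a positive multiple of Lebesgue measure on some ball;
- $\mathsf M^\top$ sends each direction into each open set of directions with positive probability;
- the smallest singular value of $\mathsf M$ exceeds $1$ with positive probability;
- no point is fixed almost surely.

Then the stationary law is unique and satisfies (2). The index $\eta$ is the unique positive zero of the convex function $p\mapsto\lim_j j^{-1}\log\mathbb E\|\mathsf M_1\cdots\mathsf M_j\|^p$, which is negative on $(0,\eta)$.

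For $W$ independent of $\mathbf W$, the process
$$\Phi_t\Big(x+\sqrt{2g}\int_0^t\Phi_u^{-1}H\,dW_u\Big)$$
has generator $\mathcal L_1$. At integer times it is an affine recursion with $\mathsf M=\Phi_1$ and finite moments. The process $\Phi$ is an elliptic diffusion on the connected group $GL^+(k)$, so $\Phi_1$ has a continuous positive density there. This gives the first three conditions.

Given $\mathbf W$, the vector $\mathsf Q$ is a nondegenerate centered Gaussian. This gives the last condition, and shows that the stationary series $\sum_j\mathsf M_1\cdots\mathsf M_{j-1}\mathsf Q_j$ is a Gaussian mixture. By uniqueness, its law is stationary at all real times. ∎

### A.2 Proofs of the remaining lemmas

*Proof of Lemma 3.2.* Since $\pi$ is a Gaussian mixture, $0<\psi\le1$. In the sense of tempered distributions,
$$\operatorname{div}(Hx\,\pi)+gD\big((1+|x|^2)\pi\big)=0 .$$
So the characteristic function $\varphi$ of $\pi$ satisfies
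$$-\langle H\xi,\nabla\varphi\rangle-g|H\xi|^2(\varphi-\Delta\varphi)=0 .$$
Substituting $x=H\xi$ gives (10). By elliptic regularity, $\psi$ is smooth away from $0$.

By (2), $\pi(|u|>r)\asymp r^{-\eta}$ for large $r$. Hence
$$w(x)\le C\int\big(1\wedge|x|^2|u|^2\big)\,\pi(du)\le C\omega_0(|x|).$$
Each projection of $\pi$ is symmetric with Pareto tails. The classical expansion of its characteristic function at zero (Pitman, 1968) shows that $w_\sigma(x):=w(\sigma x)/\omega_0(\sigma)$ converges pointwise as $\sigma\to0$. Since $\mathcal L_0$ commutes with dilations,
$$\mathcal L_0w_\sigma-g\sigma^2|x|^2w_\sigma=-g|x|^2\sigma^2/\omega_0(\sigma).$$
The factor $\sigma^2/\omega_0(\sigma)$ is bounded on $(0,1]$ and converges at $0$. Interior Schauder estimates bound $(w_\sigma)_{\sigma\le1}$ in $C^3_{\rm loc}(\mathbb R^k\setminus\{0\})$, so $w_\sigma$ converges in $C^2_{\rm loc}$. Now
$$G_\sigma=g\sigma^2(\beta+|x|^2)F_\sigma+\omega_0(\sigma)\,\mathcal L_\beta(\zeta w_\sigma).$$
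This proves that $G_\sigma/\omega_0(\sigma)$ converges locally uniformly, and that it is bounded by $C(1+\beta)$ for $|x|\le1$.

For $|x|\ge1$, identity (10) gives
$$G_\sigma(x,\beta)=g\beta\sigma^2(\psi+Dw)(\sigma x).$$
The Schauder bound on the unit sphere yields $|Dw(y)|\le C\omega_0(|y|)/|y|^2$ for $0<|y|\le1$. For $|y|\ge1$, divide (10) by $|y|^2$. The resulting equation is uniformly elliptic with bounded smooth coefficients, so $|Dw(y)|\le C$. The function $\omega_0(r)/r^2$ is nonincreasing and at least $1$ on $(0,1]$. Hence $|G_\sigma|\le C\beta\,\omega_0(\sigma)$ for $|x|\ge1$.

The function $F_\sigma$ is bounded, and $\mathcal L_\beta F_\sigma$ is bounded below by what we have just shown. Apply Dynkin's formula to the stationary process, with localization and monotone convergence. This gives $\int\mathcal L_\beta F_\sigma\,d\pi_\beta=0$. Writing $I(\sigma)=g\sigma^2\int(1+|x|^2)\psi(\sigma x)\,\pi(dx)$, we obtain
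$$\int G_\sigma(x,\beta)\,\pi_\beta(dx)=I(\sigma\sqrt\beta)+O\big(\sigma^2\omega_0(\sigma)\big).$$
By bounded convergence at $\beta=1$, the limit $J=\lim I(\sigma)/\omega_0(\sigma)$ exists and is finite. It is positive because
$$I(\sigma)\ge c\sigma^2\int_{|x|\le1/\sigma}(1+|x|^2)\,\pi(dx)\ge c\,\omega_0(\sigma)$$
for small $\sigma$. Finally, $\omega_0(\sigma\sqrt\beta)/\omega_0(\sigma)\to\beta^{\alpha/2}$. ∎

*Values of $J$.* If $\eta>2$, then $J=g\int(1+|x|^2)\,d\pi$. The stationary moment equations read $\int x_i^2\,d\pi=h_iJ$, which gives $J=g/(1-g\operatorname{tr}H)$.

Now let $H=hI_k$ and $a=\eta/2<1$. Then $\psi(x)=\mathbb E\exp(-|x|^2/(4h^2\Theta))$ with $\Theta\sim\mathrm{Gamma}(a,1)$. Under $\pi$, the variable $|x|^2$ has density $y^{k/2-1}(1+y)^{-k/2-a}/\mathrm B(k/2,a)$. Rescaling $y$ and using monotone convergence,
$$J=\frac{g}{\mathrm B(k/2,a)}\,\mathbb E\int_0^\infty y^{-a}e^{-y/(4h^2\Theta)}dy=\frac{g\,(4h^2)^{1-a}\,\Gamma(1-a)}{\mathrm B(k/2,a)\,\Gamma(a)} .$$
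This is (4).

*Proof of Lemma 3.3.* Put $r_t=\sqrt{R_t}$, $\sigma=s\sqrt\theta$ and $\tau=T\wedge\inf\{t:\theta R_t\ge1\}$. Consider the bounded process
$$e^{-\theta\Lambda_t}\big(1-\zeta(U_t/r_t)\,w(\sigma U_t)\big).$$
In Itô's formula the $dr_t$ term is nonnegative, because $\zeta$ is radially nondecreasing. By scaling, the remaining drift is
$$-Ne^{-\theta\Lambda_t}\,G_{\sigma r_t}(U_t/r_t,\ \beta_t/R_t).$$
We have $\omega(vs)\le Cv^p\omega(s)$ for $v\le1$. So for $t<\tau$, Lemma 3.2 bounds this drift in absolute value by $C(\theta R_t)^{p/2}$. Therefore
$$\mathbb E\,e^{-\theta\Lambda_\tau}\ge1-\mathbb E\,w(\sigma U_0)-CT\,\mathbb E\big[(1\wedge\theta R_T)^{p/2}\big].$$
Since $\mathbb P(\tau<T)\le\mathbb P(\theta R_T\ge1)$ and $w(x)\le C(1\wedge|x|)^p$, this proves (11).

For (12), let $\Psi(x)=\int_0^\infty\mathbb E|\Phi_tx|^p\,dt$. By Lemma 2.2, $\Psi$ is continuous, $p$-homogeneous and comparable to $|x|^p$. The process $\Psi(\Phi_tx)+\int_0^t|\Phi_ux|^pdu$ is a martingale. On each ball away from $0$, $\Psi$ thus agrees with the classical solution of $\mathcal L_0f=-|x|^p$ with boundary values $\Psi$. So it is smooth away from $0$ and solves this equation there.

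Set $\Psi_r=\zeta(\cdot/r)\Psi$. Since $|D\Psi|\le C|x|^{p-2}$ and $p<2$, scaling gives
$$\mathcal L_\beta\Psi_r\le Cr^p-c\Psi_r\qquad\text{for }\beta\le r^2 .$$
Also, $\Psi_r$ is nonincreasing in $r$. Hence
$$e^{cNt}\Psi_{r_t}(U_t)-CN\int_0^te^{cNu}r_u^p\,du$$
is a local supermartingale. Fatou's lemma and $|x|^p\le C\Psi_r(x)+r^p$ give (12). Both arguments apply equally under the conditional law given the initial state. ∎

*Proof of Lemma 3.4.* We follow the occupation measure method of Kurtz (1992). By the conditional form of (12), $U_t$ is tight uniformly in $t$ and $\varepsilon$. Hence $\Pi$ is tight.

For $f\in C_c^\infty(\mathbb R^k)$, the process $f(U_t)-N\int_0^t\mathcal L_{\beta_u}f(U_u)\,du$ is a martingale with quadratic variation $O(N)$. Dividing by $N$ and passing to the limit gives
$$\int_{[0,t]\times\mathbb R^k}\mathcal L_{\hat\beta_u}f(x)\,\hat\Pi(du,dx)=0 .$$
Write $\hat\Pi=du\,\hat\Pi_u(dx)$, and use countable dense sets of $t$ and $f$. Almost surely, for almost every $u$, we then have $\int\mathcal L_{\hat\beta_u}f\,d\hat\Pi_u=0$ for all $f$. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability measure with this property is stationary for $\mathcal L_{\hat\beta_u}$. So $\hat\Pi_u=\pi_{\hat\beta_u}$. ∎

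### A.3 Proof of Theorem 4.2

*Step 1: the test function.* Let $\psi=1-w$ now denote the characteristic function of $\bar\pi$. As before, $\psi>0$, $w(x)\le C|x|^\alpha$, and $w(\sigma x)/\sigma^\alpha$ converges pointwise. The matrix $\mathsf M$ is symmetric, and $\mathsf Q\sim\mathcal N(0,2\Sigma)$ given the $a_i$. Stationarity therefore yields the analogue of (10),
$$\psi(x)=\mathbb E\big[e^{-\langle x,\Sigma x\rangle}\psi(\mathsf Mx)\big].$$
Define
$$\begin{aligned}G_\sigma(x,\beta)&=\psi(\sigma x)-\mathbb E\big[e^{-\sigma^2\langle x,\Sigma x\rangle}\psi(\sigma\mathsf Mx+\sigma\sqrt\beta\,\mathsf Q)\big]\\&=\mathbb E\big[e^{-\sigma^2\langle x,\Sigma x\rangle}\big(w(\sigma\mathsf Mx+\sigma\sqrt\beta\,\mathsf Q)-w(\sigma\mathsf Mx)\big)\big].\end{aligned}$$
Characteristic functions of symmetric laws satisfy $|\psi(y+y')+\psi(y-y')-2\psi(y)|\le2w(y')$. Since $\mathsf Q$ is conditionally symmetric,
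$$|G_\sigma(x,\beta)|\le C\sigma^\alpha\beta^{\alpha/2}. \tag{19}$$
By dominated convergence, $G_\sigma(x,1)/\sigma^\alpha$ tends pointwise to a bounded function $G(x)$.

Let $\bar u\sim\bar\pi$ be independent of the batch. By stationarity, for a large constant $C$ and small $\sigma$,
$$\mathbb E\,G_\sigma(\bar u,1)=\mathbb E\big[(1-e^{-\sigma^2\langle\bar u,\Sigma\bar u\rangle})\,\psi(\sigma\mathsf M\bar u+\sigma\mathsf Q)\big]\ge c\,\mathbb P(1\le\sigma|\bar u|\le C)\ge c\sigma^\alpha .$$
Thus $\bar J:=\bar\pi(G)/\gamma$ is positive. Put $N=1/(\gamma\varepsilon)$ and $s=\varepsilon/\rho$, so that $Ns^\alpha\bar\pi(G)=1$.

*Step 2: the uncoupled system.* Run $\bar u$ in stationarity, using the same $a_i$ and $e_i$ as SGD. Set $\bar\Lambda_j=s^2\sum_{r<j}\langle\bar u_r,\Sigma_r\bar u_r\rangle$. For $\sigma=s\sqrt\theta$,
$$e^{-\theta\bar\Lambda_j}\psi(\sigma\bar u_j)+\sum_{r<j}e^{-\theta\bar\Lambda_r}G_\sigma(\bar u_r,1) \tag{20}$$
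is a martingale.

For $j\le NT$, the sum differs from $\theta^{\alpha/2}N^{-1}\sum_{r<j}e^{-\theta\bar\Lambda_r}$ by $o(1)$ in $L^1$. Indeed, $G_\sigma(\cdot,1)/\sigma^\alpha\to G$ in $L^1(\bar\pi)$. The ergodic theorem and summation by parts against the monotone weights then replace $G$ by $\bar\pi(G)$.

So $\bar\Lambda_{\lfloor NT\rfloor}$ is tight, and every limit of $\bar\Lambda_{\lfloor N\cdot\rfloor}$ satisfies (17) with $\xi=0$ and $\hat\beta=1$. It is therefore the subordinator $S$.

Let $\bar M$ start at zero and have increments
$$\bar M_{j+1}-\bar M_j=-\frac{s\gamma}B\sum_{i\le B}\mathsf g_i\langle a_i,\bar u_j\rangle .$$
Conditioning on $\bar u_0$ and all $a_i,e_i$ shows that $\bar M$ has the law of $\tilde W(2\bar\Lambda)$, with $\tilde W$ an independent Brownian motion. Define
$$\bar V_{j+1}=(I-K/N)\bar V_j+K(\bar M_{j+1}-\bar M_j),\qquad\bar V_0=V_0 .$$
Summation by parts gives the discrete form of (14). Hence $\bar V_{\lfloor N\cdot\rfloor}$ converges in finite-dimensional distributions to (9), and $\max_{j\le NT}|\bar V_j|$ is tight.

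*Step 3: the coupling error.* The process $V$ solves the same recursion as $\bar V$, with $\bar M$ replaced by a process $M$. Writing $\Delta_j=u_j-\bar u_j$, the increments of $M-\bar M$ are
$$-\frac{s\gamma}B\sum_{i\le B}\Big[\mathsf g_i\big(\langle a_i,\Delta_j\rangle-e_i\big)+\rho(\mathsf g_i\mathsf g_i^\top-I)V_j\Big].$$
Condition on the past and on the current $a_i,e_i$. These increments are then centered, with second moment at most
$$Cs^2\Big(\langle\Delta_j,\Sigma_j\Delta_j\rangle+\sum_{i\le B}e_i^2+\rho^2|V_j|^2\Big). \tag{21}$$

Let $\tau=\lfloor NT\rfloor\wedge\inf\{j:|V_j|>R\}$. Given the past, $(\Sigma_j,\Delta_{j+1})$ has the law of $(\Sigma,\mathsf M\Delta_j+\rho|V_j|\mathsf Q)$. So (20) remains a martingale when $\bar u$ is replaced by $\Delta$ and the floor $1$ by $\rho^2|V_r|^2$. Taking $\theta=1$ and using (19),
$$\mathbb E\Big[1-\exp\Big(-s^2\sum_{j<\tau}\langle\Delta_j,\Sigma_j\Delta_j\rangle\Big)\Big]\le\mathbb E\,w(s\Delta_0)+CT(\rho R)^\alpha\to0 .$$
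Also $Ns^2\to0$, because $\alpha<2$. Hence the sum of (21) over $j<\tau$ tends to zero in probability.

Lenglart's inequality and summation by parts now give $\max_{j\le\tau}|V_j-\bar V_j|\to0$ in probability. Since $\max_{j\le NT}|\bar V_j|$ is tight, $\limsup_{\varepsilon\to0}\mathbb P(\tau<\lfloor NT\rfloor)$ tends to zero as $R\to\infty$. Thus $V$ and $\bar V$ have the same limit. ∎
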